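\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[paper=a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\myqed}{\hfill $\blacktriangle$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Codes correcting long tandem duplications]
{A Square-Root Threshold for the Number of Non-Confusable Strings Evolving Under Long Tandem Duplications}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Tandem duplication, zero-error capacity, DNA storage, de Bruijn graph, small cancellation.}

\begin{abstract}
We study codes correcting an arbitrary number of tandem duplications whose lengths lie between $k$ and $k+d$. For a fixed alphabet size $q\ge2$ and $k\to\infty$, we show that the zero-error capacity tends to $\log_2 q$ if $d\le\sqrt k/40$, and to $\log_2(q-1)$ if $3\sqrt{qk}\le d\le k$. A spread of order $\sqrt k$ in the duplication length thus costs exactly one symbol of the alphabet. The strings containing no repeats of these lengths, whose rate equals the capacity in the models with unique roots, have rate tending to $\log_2q$ in both regimes. In the binary case, for $k\ge8$ and $d\ge3\sqrt{2k}$, we show that an optimal code of any length $n\ge2k+1$ has exactly $4^k+2$ codewords.
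\end{abstract}

\maketitle

\section{Introduction}

Data stored in the DNA of a living organism is exposed to tandem duplications, which accumulate from one generation to the next. The largest rate at which any number of them can be corrected is known for duplications of one fixed length and of length at most two \cite{jain}, and, by a theorem of Kova\v{c}evi\'{c} \cite{kovacevic}, for duplications of length at most three. In each case it is the rate of the irreducible strings, those containing no repeat that the channel could have made.

The analysis in \cite{kovacevic} traces all the difficulty of the last case to the shortest duplications: two mutations of a string can fail to commute only when a duplication of length one breaks up a segment of length three. This suggests asking what happens when short duplications are absent. Suppose that the lengths lie between $k$ and $k+d$, with $k$ large and $d\le k$. Repeats of such lengths are rare, and avoiding them costs almost nothing in rate. Is it also almost free to correct the duplications?

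We show that the answer depends on how $d$ compares with $\sqrt k$. For a fixed alphabet size $q$ and $k\to\infty$, the zero-error capacity tends to $\log_2q$ when $d\le\sqrt k/40$, and to $\log_2(q-1)$ when $3\sqrt{qk}\le d\le k$ (Theorem~\ref{thm:main}). In the second regime the count of irreducible strings therefore gives the wrong answer. For binary strings in that regime, the size of an optimal code does not even grow with the block length, and we find it exactly (Theorem~\ref{thm:binary}).

For $k\ge2$ and $d\ge1$ duplication roots are not unique \cite[Thm~40]{jain}, and we know of no earlier estimate of the capacity. The closest results restrict the errors in other ways. Yu and Schwartz \cite{yu} allow general sets of lengths, but require the duplications to be disjoint or all of equal length. Goshkoder, Polyanskii and Vorobyev \cite{goshkoder} correct a single long duplication. For confusability and codes in models that include the short lengths, see \cite{chee, chee2}; for the growth of the set of descendants of one string, see \cite{farnoud}.

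\subsection{Model description}

Let $\A_q=\{0,1,\ldots,q-1\}$, $q\ge2$, with addition modulo $q$. Substrings are always contiguous, $|x|$ is the length of $x$, and $u^\infty=uuu\cdots$. Fix integers $1\le k\le\ell$ and put $d=\ell-k$. The \emph{$[k,\ell]$-tandem-duplication channel} applies to its input an arbitrary finite number of operations
\[
  \alpha\,u\,\beta\ \longmapsto\ \alpha\,u\,u\,\beta,\qquad k\le|u|\le\ell ,
\]
one after another. The possible outputs for the input $x$ are its \emph{descendants}. They form the set $D^*(x)$, which includes $x$. A duplication never changes the first $k$ or the last $k$ symbols of a string.

A substring of length $k$ is called a \emph{window}. The \emph{cyclic windows} of $u$ are the windows of $u^\infty$ starting at positions $1,\ldots,|u|$.

\subsection{Non-confusable strings and zero-error codes}

Strings $x$ and $y$ are \emph{confusable} if $D^*(x)\cap D^*(y)\ne\emptyset$. A \emph{zero-error code} is a set of pairwise non-confusable strings. We write $M_q(n;k,\ell)$ for the largest size of such a code in $\A_q^n$. The \emph{zero-error capacity} \cite{shannon} is
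\[
  C_q(k,\ell)=\limsup_{n\to\infty}\frac1n\log_2M_q(n;k,\ell).
\]
It is at most $\log_2q$ and is non-increasing in $\ell$. Constants implied by the $O(\cdot)$ notation depend only on $q$.

\section{Irreducible strings and strings without close repeats}

A string is \emph{irreducible} if it has no substring $uu$ with $k\le|u|\le\ell$. Let $\iota_q(k,\ell)$ be the exponential growth rate, in bits per symbol, of the number of irreducible strings. In our model these strings need not form a code.

\begin{example}
Let $k=2$ and $\ell=3$. The strings $010$ and $0110$ are irreducible, but they are confusable (the inserted copies are underlined):
\[
  010\ \mapsto\ 01\underline{01}0\ \mapsto\ 0101\underline{101}0,
  \qquad
  0110\ \mapsto\ 01\underline{01}10\ \mapsto\ 010110\underline{10}.
\]
Both chains end in $01011010$. \myqed
\end{example}

We shall use a stronger constraint, studied in \cite{debruijn}. Let $F_g(n)$ be the set of strings in $\A_q^n$ in which no two equal substrings of length $g$ start at a distance between $1$ and $\ell$. The following estimate is obtained by a standard counting method; see, e.g., \cite{rosenfeld}.

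\begin{lemma}\label{lem:count}
If $g\ge1$ and $4g\ell\le q^g$, then $|F_g(n)|\ge\theta^n$, where $\theta=q(1-2\ell q^{-g})$.
\end{lemma}
\begin{proof}
Put $a_n=|F_g(n)|$. We show by induction that $a_{n+1}\ge\theta a_n$. This is clear for $n<g$. For $n\ge g$, a one-symbol extension of a string in $F_g(n)$ is inadmissible only if its last $g$ symbols also occur $j$ positions earlier, for some $j\le\ell$. It is then determined by $j$ and by its first $n+1-g$ symbols. Hence
\[
  a_{n+1}\ge qa_n-\ell a_{n+1-g}\ge(q-\ell\theta^{1-g})a_n .
\]
Since $\theta^{g-1}\ge q^{g-1}(1-2g\ell q^{-g})\ge q^{g-1}/2$, the right-hand side is at least $\theta a_n$.
\end{proof}

The strings in $F_k(n)$ are irreducible. Consequently,
\begin{equation}\label{eq:iota}
  \iota_q(k,\ell)=\log_2q-O(kq^{-k})\qquad\text{for } k\le\ell\le2k .
\end{equation}

\section{Confusability of strings for a narrow range of lengths}\label{sec:narrow}

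In this section we prove that $F_d(n)$ is a zero-error code when $d$ is a small multiple of $\sqrt k$ (Proposition~\ref{prop:narrow}). We map strings to a group in such a way that duplications do not change the image, and then show that the map is injective on $F_d(n)$.

Throughout the section,
\[
  d=\lfloor\sqrt k/40\rfloor,\qquad r=\lfloor\sqrt{k/2}\rfloor,\qquad T=k-r^2\ge r^2 .
\]
As $k\to\infty$ we have $d/r\to\sqrt2/40$ and $r^2/k\to1/2$. We take $k$ large enough that
\begin{equation}\label{eq:large}
  1\le d\le r/2,\qquad 25(d+1)e^{d/r}<r,\qquad 2\ell/5<r(r-d+1).
\end{equation}

We first choose the windows that will serve as generators. Call a vector $\nu$ of $r$ nonnegative integers a \emph{point} if the sum $|\nu|$ of its entries lies in $[T,T+d]$. Let $\mathbf e_i$ be the $i$th unit vector. For $|\nu|=T$ and $1\le i\le r$, the \emph{line} $(\nu,i)$ is the set $\{\nu+h\mathbf e_i:0\le h\le d\}$. A line is determined by its direction $i$ and any one of its points.

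\begin{lemma}\label{lem:lines}
There is a nonempty set $\mathcal L$ of lines such that every point lying on a line of $\mathcal L$ lies on at least $26$ lines of $\mathcal L$.
\end{lemma}
\begin{proof}
Put $N=\binom{T+r-1}{r-1}$. There are $rN$ lines, and the number of points is at most
\[
  (d+1)\binom{T+d+r-1}{r-1}\le(d+1)N\Big(1+\frac dT\Big)^{r}\le(d+1)Ne^{d/r}.
\]
Start with all lines. As long as some point lies on at least one and at most $25$ of the remaining lines, delete the lines through it. Each point is used at most once, so by \eqref{eq:large} fewer than $rN$ lines are deleted.
\end{proof}

Fix such a set $\mathcal L$. A string $f$ of length $k$ is \emph{live} if it can be written, with indices taken modulo $r$, as
\begin{equation}\label{eq:live}
  f=s_{i+1}w_{i+1}\,s_{i+2}w_{i+2}\cdots s_iw_i ,
\end{equation}
where
\begin{itemize}
\item $|s_1|=\cdots=|s_r|=r$, and the $r(r-d+1)$ substrings of length $d$ lying inside $s_1,\ldots,s_r$ are all different;
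\item $\big((|w_1|,\ldots,|w_r|),i\big)\in\mathcal L$.
\end{itemize}
Since $\mathcal L$ is nonempty, every window of a string in $F_d(n)$ is live.

\begin{lemma}\label{lem:anchors}
Let $k\le|u|\le\ell$. If $u$ has a live cyclic window, then live cyclic windows start at $26$ positions of $u$ whose pairwise cyclic distances are at least $r$.
\end{lemma}
\begin{proof}
Some cyclic shift of $u$ equals $fz$, with $f$ as in \eqref{eq:live} and $|z|=h\le d$. Regard $z$ as part of $w_i$. The new vector $\nu=(|w_1|,\ldots,|w_r|)$ is a point on a line of $\mathcal L$. Hence $(\nu-h\mathbf e_j,j)\in\mathcal L$ for at least $26$ indices $j$. For each of them, the cyclic window starting at $s_{j+1}$ omits just the last $h$ symbols of $w_j$, and so it is live.
\end{proof}

For any such $u$ we fix $26$ of these positions and call them, and the windows starting at them, \emph{anchors}.

Say that a string $f'$ of length $k$ \emph{follows} $f$ at distance $\Delta$ if the last $k-\Delta$ symbols of $f$ are the first $k-\Delta$ symbols of $f'$.

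\begin{lemma}\label{lem:overlap}
No string follows a live string $f$ at two different distances that are both at most $2\ell/5$.
\end{lemma}
\begin{proof}
Suppose that the distances are $\Delta'<\Delta$. Then the suffix of $f$ starting at position $\Delta+1$ also occurs at position $\Delta'+1$. Every substring of length $d$ starting after position $\Delta$ therefore has an earlier occurrence, and $f$ has at most $\Delta$ different substrings of length $d$. But it has at least $r(r-d+1)>2\ell/5$ of them.
\end{proof}

Introduce one generator for each live string. Let $\phi(x)$ be the word in these generators that lists the live windows of $x$ from left to right. Let $\rho(u)$ list the live cyclic windows of $u$ in the same way. Define
\[
  G=\big\langle\,\text{live strings}\ \big|\ \rho(u)=1\ \text{ for } k\le|u|\le\ell\,\big\rangle .
\]
The windows of $\alpha uu\beta$ that start in the first copy of $u$ are the cyclic windows of $u$, and the other windows are those of $\alpha u\beta$. Thus
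\begin{equation}\label{eq:invariant}
  \phi(y)=\phi(x)\ \text{ in } G\qquad\text{for all } y\in D^*(x).
\end{equation}

We need one result from small cancellation theory. Let $R$ be a set of nonempty cyclically reduced words that is closed under cyclic shifts and inversion. A \emph{piece} is a nonempty common prefix of two different words of $R$. The inverse of a piece is again a piece.

\begin{lemma}[Greendlinger's lemma; {\cite[Ch.~V, \S4]{ls}, \cite[Thm~9.4]{mw}}]\label{lem:green}
Suppose that no word of $R$ is a product of fewer than six pieces. Let $W$ be a nonempty cyclically reduced word that equals $1$ in the group with relators $R$. Then some cyclic shift of $W$ has a prefix $\sigma$ such that $\sigma\tau\in R$, where $\tau$ is empty or a product of at most three pieces.
\end{lemma}

We take $R$ to consist of the nonempty words $\rho(u)$, $k\le|u|\le\ell$, and their inverses. Each of its words is either \emph{positive} (it contains no inverse of a generator) or the inverse of a positive word.

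\begin{lemma}\label{lem:piece}
An occurrence of a piece in $\rho(u)$ contains at most five anchors of $u$. In particular, $R$ satisfies the hypothesis of Lemma~\ref{lem:green}.
\end{lemma}
\begin{proof}
After shifting $u$ cyclically, we may assume that the piece is a common prefix of $\rho(u)$ and $\rho(u')\ne\rho(u)$. Each of its letters has a position in $u$ and a position in $u'$, and both positions increase along the piece.

Suppose that the piece contains six anchors of $u$. Then two successive ones, $f$ and $f'$, are at distances $\Delta$ in $u$ and $\Delta'$ in $u'$ with $\Delta+\Delta'\le2\ell/5$. By Lemma~\ref{lem:overlap}, $\Delta=\Delta'$. Hence the string $y$ of length $k+\Delta$ that begins with $f$ and ends with $f'$ occurs, at the position of $f$, in both $u^\infty$ and $(u')^\infty$. Note that $|y|\ge k+r\ge\ell+d$.

If $|u|=|u'|$, the cyclic shifts of $u$ and $u'$ starting at $f$ coincide. Then $\rho(u)$ and $\rho(u')$ become equal when shifted by the same number of letters, contrary to $\rho(u)\ne\rho(u')$.

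Otherwise, let $m<m'$ be the two lengths. Both are periods of $y$, so $y_t=y_{t+m'}=y_{t+m'-m}$ for $1\le t\le d$. Since $m'-m\le d$, this gives two equal substrings of length $d$ within the first $2d\le r$ symbols of $f$, contradicting \eqref{eq:live}.

Finally, five pieces contain at most $25$ of the $26$ anchors.
\end{proof}

\begin{proposition}\label{prop:narrow}
For all sufficiently large $k$, for $d=\lfloor\sqrt k/40\rfloor$, and for all $n\ge k$, the set $F_d(n)$ is a zero-error code for the $[k,k+d]$-tandem-duplication channel.
\end{proposition}
\begin{proof}
Suppose that two different strings $x,x'\in F_d(n)$ are confusable. All their windows are live, so $\phi(x)$ and $\phi(x')$ are different positive words of the same length. By \eqref{eq:invariant} they are equal in $G$. Removing their longest common prefix and then their longest common suffix leaves nonempty positive words $V,V'$ such that $V(V')^{-1}$ is cyclically reduced and equals $1$ in $G$.

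Apply Lemma~\ref{lem:green}. All letters of $\sigma$ have the same sign, so $\sigma$ lies inside $V$ or inside $(V')^{-1}$. Inverting and exchanging $x$ with $x'$ if necessary, we obtain a subword $\sigma$ of $\phi(x)$ such that $\sigma\tau=\rho(u)$ for some $u$, where $\tau$ is a product of at most three pieces.

By Lemma~\ref{lem:piece}, $\sigma$ contains at least $11$ anchors of $u$. Two successive ones, $f$ and $f'$, are at a distance $\Delta$ in $u$ with $r\le\Delta\le\ell/10$. The letters of $\sigma$ are consecutive windows of $x$, so the distance between $f$ and $f'$ in $x$ is at most $\Delta$. By Lemma~\ref{lem:overlap} it equals $\Delta$. Therefore $x$ contains a substring of $u^\infty$ of length $k+\Delta\ge|u|+d$. This substring has two equal substrings of length $d$ at distance $|u|\le\ell$, which contradicts $x\in F_d(n)$.
\end{proof}

\section{Confusability of strings for a wide range of lengths}\label{sec:wide}

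Throughout this section we assume that
\begin{equation}\label{eq:wide}
  k\ge4q,\qquad d\ge3\sqrt{qk}.
\end{equation}
Our aim is to show that a string in which every symbol occurs regularly retains no information except its first and last windows (Proposition~\ref{prop:wide}).

We regard a string of length at least $k$ as a walk in the de Bruijn graph, whose \emph{vertices} are the strings of length $k$ and whose \emph{edges} are the strings of length $k+1$. If the last window of $x$ is the first window of $y$, then $x\cdot y$ denotes the composite walk, in which this window is written once. Juxtaposition continues to denote ordinary concatenation.

Every descendant of a vertex $v$ is a closed walk at $v$. A \emph{step} replaces an occurrence of a window $v$ by any string in $D^*(v)$. Let $\equiv$ be the equivalence relation generated by steps. It is compatible with concatenation and with composition of walks. The next lemma rests on the commutation of duplications that preserve each other's templates, as used in \cite[Sec.~3]{kovacevic}; see also \cite{leupold} on confluence.

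\begin{lemma}\label{lem:confluent}
If $x\equiv y$, then $x$ and $y$ are confusable.
\end{lemma}
\begin{proof}
A step inserts a closed walk at one visit to a vertex. Given two steps from the same string, insert both closed walks, one after the other if they are attached at the same visit. The result can be reached in one step from the outcome of either step. By this diamond property, any two equivalent strings reach a common string by steps. Each step is a sequence of duplications.
\end{proof}

A walk $p$ from $v$ to $v'$ is \emph{invertible} if $p\cdot p'\equiv v$ and $p'\cdot p\equiv v'$ for some walk $p'$. As usual, it suffices to have a left inverse and a right inverse, and invertible walks can be cancelled. If two of $p$, $p'$, $p\cdot p'$ are invertible, so is the third.

Call a walk $x$ \emph{stable} if all its descendants are equivalent to it. Vertices are stable, and so are descendants of stable walks. Cancellation gives:
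\begin{equation}\label{eq:cancel}
  \text{if } p\cdot x\cdot p' \text{ is stable and } p,p' \text{ are invertible, then } x \text{ is stable.}
\end{equation}

Finally, call $u$ \emph{neutral} if $k\le|u|\le\ell$, $u$ is stable, and all edges of $u^\infty$ are invertible. All powers of a neutral $u$ are stable. By \eqref{eq:cancel}, every substring of $u^\infty$ of length at least $k$ is then stable and invertible. In particular, the cyclic shifts of $u$ are neutral. If $v$ is the first window of $u$, then $(uv)\cdot u=uu\equiv u$, and hence
\begin{equation}\label{eq:cycle}
  uv\equiv v .
\end{equation}

Every vertex $v$ is neutral. Indeed, each edge of $v^\infty$ is the first edge of a closed walk $v'v'\equiv v'$ and the last edge of a closed walk $v''v''\equiv v''$, where $v'$ and $v''$ are cyclic shifts of $v$.

The following absorption property is in the spirit of the work of Green and Rees on idempotent semigroups \cite{greenrees}. Its proof uses three consecutive duplication lengths.

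\begin{lemma}\label{lem:insert}
Let $u$ be neutral, $|u|\le\ell-2$, and let $c$ be a symbol occurring in $u$. Then $ucu$ is stable and $ucu\equiv u$.
\end{lemma}
\begin{proof}
Suppose first that $u$ begins with $c$. Then $uc$ is a substring of $u^\infty$, so it is stable. Its descendant $ucuc$ is therefore stable and equivalent to $uc$. Cancelling the common last edge gives the claim.

It remains to show that the claim passes from $u=aw$, where $a$ is a symbol, to the shift $u'=wa$. From $ucu$ we obtain $ucuu=u\,(cawa)\,w$. Duplicating $cawa$, and then $u'c$, gives in turn
\[
  y_1=uca\,u'\,cuu,\qquad y_2=uca\,(u'cu')\,cuu .
\]
As $ucu$ is stable, $y_2$ is stable and $y_1\equiv y_2\equiv u$. Write
\[
  y_1=p\cdot u'\cdot p',\qquad y_2=p\cdot(u'cu')\cdot p' .
\]
We have $p\cdot u'=ucua\equiv ua$. Both $ua$ and $u'$ are invertible, so $p$ is invertible. Since $y_1\equiv u$ is invertible, so is $p'$. Cancelling $p$ and $p'$ shows that $u'cu'$ is stable and equivalent to $u'$.
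\end{proof}

Call a string \emph{full} if it contains all $q$ symbols.

\begin{lemma}\label{lem:neutral}
Every edge joining two full vertices is invertible. If $k\le|u|\le\ell-1$ and all cyclic windows of $u$ are full, then $u$ is neutral.
\end{lemma}
\begin{proof}
For a full vertex $v$ and any symbol $c$, Lemma~\ref{lem:insert} gives $vcv\equiv v$. Thus the edge $vc$ has a right inverse and the edge $cv$ has a left inverse. This proves the first claim.

For the second we use induction on $|u|$, the case $|u|=k$ being known. Let $|u|>k$. The hypothesis says that cyclically successive occurrences of each symbol are at distance at most $k$. A most frequent symbol $c$ occurs at least $|u|/q>4$ times. By averaging, some occurrence of $c$ has distances to the preceding and the following occurrence that sum to at most $2q\le k$. Deleting this occurrence preserves the hypothesis.

After a cyclic shift we may therefore write $u=wc$, where $w$ contains $c$ and is neutral by induction. By Lemma~\ref{lem:insert}, $wcw$ is stable. It is a prefix of $u^\infty$, all of whose edges are invertible by the first claim. By \eqref{eq:cancel}, $u$ is stable.
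\end{proof}

We now show that the relations \eqref{eq:cycle} supplied by Lemma~\ref{lem:neutral} identify almost all walks with the same ends. A \emph{break} is a pair of adjacent symbols $ab$ with $b\ne a+1$ modulo $q$. A string with no break is \emph{ascending}. An ascending string of length at least $q$ is full. Call a string \emph{tame} if each of its substrings that begins with a break, ends with a break, and is not full has length at most $k-2q+3$.

Tameness is preserved by passing to substrings, and by extending a string without creating a break. All windows of a tame string are full. Indeed, a substring that is not full either is ascending, or extends at most $q-2$ symbols beyond its first and its last break; in both cases its length is at most $k-1$. By Lemma~\ref{lem:neutral}, tame walks are invertible.

\begin{proposition}\label{prop:wide}
Under \eqref{eq:wide}, any two tame strings of length at least $k$ with the same first window and the same last window are equivalent, and hence confusable.
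\end{proposition}
\begin{proof}
Let $o$ be the ascending vertex beginning with $0$, and let $\gamma$ be the ascending closed walk with $q$ edges at $o$. The interval $[k,\ell-1]$ contains two consecutive multiples of $q$. By Lemma~\ref{lem:neutral} and \eqref{eq:cycle}, two consecutive powers of $\gamma$ are equivalent to $o$. Hence $\gamma\equiv o$.

For a tame vertex $v$, let $\pi(v)$ be a walk from $o$ to $v$ obtained by prepending at least $k$ symbols to $v$ without creating a break. Two choices differ by a power of $\gamma$, so they are equivalent. The walk $\pi(v)$ is tame and thus invertible. Call a tame walk $p$ from $v$ to $v'$ \emph{standard} if
\[
  \pi(v)\cdot p\equiv\pi(v').
\]
A tame walk is standard if all its edges are. Two standard walks with the same ends are equivalent, by cancellation of $\pi(v)$. It therefore suffices to prove that every tame edge is standard. We use two rules.
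\begin{enumerate}
\item[(i)] A tame edge $e$ from $v$ to $v'$ that does not begin with a break is standard, because $\pi(v)\cdot e$ is one of the choices for $\pi(v')$.
\item[(ii)] Let $k\le|u|\le\ell-1$ and let $u^\infty$ be tame. If the edges at all but one of the $|u|$ cyclic positions are standard, then so is the remaining edge $e$. Indeed, let $e$ go from $v$ to $v'$, and let $p$ be the rest of the cycle. Lemma~\ref{lem:neutral} and \eqref{eq:cycle} give $p\cdot e\equiv v'$, whence $\pi(v)\cdot e\equiv\pi(v')\cdot p\cdot e\equiv\pi(v')$.
\end{enumerate}

We proceed by induction on the number of breaks; rule (i) covers the edges with none. Let $e$ be a tame edge with $b\ge1$ breaks, and suppose that all tame edges with fewer breaks are standard. By (i) we may assume that $e$ begins with a break. We place $e$ in a finite family of cycles, and order the family so that rule (ii) applies to each cycle in turn.

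\emph{The family.}
Choose an integer $h_0$ with $\sqrt{qk}\le h_0<\sqrt{qk}+q$ and $e_{k+1}+h_0+1=e_1$ modulo $q$. Appending $h_0$ symbols to $e$ without creating a break gives a cyclic string of length $k+1+h_0$ with exactly $b$ breaks. The breaks cut it into $b$ ascending \emph{blocks}. Call a block \emph{long} if its length is at least $h_0+2$. The block ending in $e_1$, which contains all the appended symbols, is long.

Let the long blocks have lengths $\nu^0_1,\ldots,\nu^0_s$. Then $s(h_0+2)\le k+1+h_0$, so $s-1\le\sqrt{k/q}$. Give the $i$th long block the label
\[
  c_i=h_0+q(i-1).
\]
These labels are distinct, and \eqref{eq:wide} gives
\begin{equation}\label{eq:labels}
  h_0\le c_i\le2\sqrt{qk}+q\le d-2 .
\end{equation}

For an integer vector $\nu=(\nu_1,\ldots,\nu_s)$ put $h(\nu)=h_0+\sum_i(\nu_i-\nu_i^0)$. Let $\mathcal F$ be the finite set of vectors such that
\[
  \nu_i\ge h_0+2 \ \text{ and }\ q\mid\nu_i-\nu_i^0\ \text{ for all } i,
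  \qquad h(\nu)\in\{c_1,\ldots,c_s\}.
\]
For $\nu\in\mathcal F$, form a cyclic string $u(\nu)$ by changing the length of the $i$th long block to $\nu_i$, keeping its first and last symbols. This string has $b$ breaks, and its length is $k+1+h(\nu)\le\ell-1$.

The string $u(\nu)^\infty$ is tame. To see this, take a substring that begins and ends with a break and is not full. If it contained two adjacent symbols of one long block, it would contain that whole block, which is full. So it lies between the last symbol of one long block and the first symbol of the next, inclusive. Each such stretch is a substring of the tame edge $e$.

\emph{The edges of a cycle.}
Let $\nu\in\mathcal F$ and $h=h(\nu)$. An edge of $u(\nu)$ omits the $h+1$ adjacent pairs that cyclically precede its first symbol. If it begins with a break, then it begins at the last symbol of a block. If that block has length at most $h+1$, the edge omits a break, and it is standard by induction.

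The only edges left are those beginning at the last symbol of a long block $i$ with $\nu_i\ge h+2$. Denote such an edge by $e(\nu,i)$. It consists of the last symbol of block $i$, all the other blocks, and the first $\nu_i-h-1$ symbols of block $i$. Increasing $\nu_i$ and $h$ by the same multiple of $q$ does not change this string. Therefore
\begin{equation}\label{eq:move}
  e(\nu,i)=e(\nu',i),\qquad\text{where }\ \nu'=\nu+(c_i-h)\mathbf e_i .
\end{equation}
Here $h(\nu')=c_i$ and $\nu'_i\ge c_i+2$, so $\nu'\in\mathcal F$ and $e(\nu',i)$ is defined.

\emph{The ordering.}
Define
\[
  \Psi(\nu)=\sum_{j=1}^sc_j\nu_j-\tfrac12h(\nu)^2 .
\]
For $\nu$ and $\nu'$ as in \eqref{eq:move},
\[
  \Psi(\nu')-\Psi(\nu)=c_i(c_i-h)-\tfrac12(c_i^2-h^2)=\tfrac12(c_i-h)^2 .
\]
Go through $\mathcal F$ in order of decreasing $\Psi$. We claim that all edges of each $u(\nu)$ are standard. If $c_i\ne h(\nu)$, the edge $e(\nu,i)$ lies on a cycle with larger $\Psi$, which has already been treated. As the labels are distinct, at most one edge of $u(\nu)$ is unaccounted for, and it is standard by (ii). This proves the claim. Since $\nu^0\in\mathcal F$ and $e$ is an edge of $u(\nu^0)$, the induction is complete.
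\end{proof}

\begin{remark}
The scale $\sqrt k$ arises in both sections from the same comparison. A cycle of length about $k$ has room for about $k/d$ segments of length $d$, and there are about $d$ cycle lengths. When $k/d$ is much smaller than $d$, each long block can be given a cycle length of its own, as in \eqref{eq:labels}. When $k/d$ is much larger than $d$, lines outnumber points in Lemma~\ref{lem:lines}, so the process of eliminating them gets stuck. \myqed
\end{remark}

\section{Zero-error capacity of the $[k,\ell]$-tandem-duplication channel}

Proposition~\ref{prop:wide} says that, for a wide range of lengths, information survives only at the ends of a string and near stretches from which some symbol is missing. We first show that these stretches can indeed be used.

\begin{lemma}\label{lem:gaps}
If $q\ge3$ and $2\le k\le\ell\le2k$, then
\[
  C_q(k,\ell)\ge\frac{2k\log_2(q-1)-\log_2(4k)}{2k+1}.
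\]
\end{lemma}
\begin{proof}
Let $P$ be the set of pairs $(v,w)$ of zero-free strings of length $k$ such that no nonempty suffix of $v$ is a prefix of $w$. Call a maximal zero-free substring a \emph{gap}. Call a gap \emph{readable} if it has length at least $k$ and its first and last windows form a pair in $P$. These two windows cannot overlap, so a readable gap has length at least $2k$.

A duplication of a zero-free substring takes place inside one gap and preserves its first and last windows. A duplication of a substring $u$ containing a zero preserves all existing gaps, in order, and inserts only gaps of length less than $|u|\le2k$. Hence the sequence of pairs given by the readable gaps never changes. It follows that the strings
\[
  0\,v_1w_1\,0\,v_2w_2\,0\cdots0\,v_tw_t\,0\cdots0,\qquad (v_i,w_i)\in P,\quad t=\Big\lfloor\frac{n-1}{2k+1}\Big\rfloor,
\]
padded with zeros to length $n$, form a zero-error code.

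It remains to estimate $|P|$. At most $2(q-1)^k\le(q-1)^{2k}/2$ zero-free strings of length $2k$ are proper powers. For each of the others, the lexicographically least cyclic shift is a Lyndon word, so none of its nonempty proper prefixes is also a suffix. Writing this shift as $wv$ with $|w|=|v|=k$ gives $(v,w)\in P$. Thus $|P|\ge(q-1)^{2k}/(4k)$.
\end{proof}

We can now state the main result. It should be compared with \eqref{eq:iota}, which shows no change between the two regimes.

\begin{theorem}\label{thm:main}
Fix $q\ge2$. As $k\to\infty$, uniformly in $d$,
\[
  C_q(k,k+d)=
  \begin{cases}
    \log_2q-O\big(kq^{-\sqrt k/40}\big), & 0\le d\le\sqrt k/40,\\[4pt]
    \log_2(q-1)+O\big(\frac{\log k}{k}\big), & 3\sqrt{qk}\le d\le k .
  \end{cases}
\]
\end{theorem}
\begin{proof}
In the first regime we may assume, by monotonicity, that $d=\lfloor\sqrt k/40\rfloor$. The claim then follows from Proposition~\ref{prop:narrow} and Lemma~\ref{lem:count} with $g=d$.

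In the second regime the lower bound is Lemma~\ref{lem:gaps} for $q\ge3$, and is trivial for $q=2$. For the upper bound assume \eqref{eq:wide} and let $n>k$. Call an edge \emph{poor} if it contains a substring of length $k-2q+4$ that is not full. For $x\in\A_q^n$, let $J(x)$ be the set of positions covered by its poor edges. Define the \emph{record} of $x$ to consist of its first and last windows, the set $J(x)$, and the symbols at the positions in $J(x)$.

Suppose that $x$ and $x'$ have the same record. Then they have the same poor edges in the same places. Cut both walks into their poor edges and the maximal subwalks having no poor edge. These subwalks are tame. Each end of such a subwalk is an end of a poor edge or of the whole walk, so it is the same for $x$ and $x'$. By Proposition~\ref{prop:wide}, $x\equiv x'$. Lemma~\ref{lem:confluent} now shows that a zero-error code has at most one codeword with each record.

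To count the records, choose an inclusion-minimal family of poor edges covering $J(x)$. No position lies in three of them, so the family has at most $2n/(k+1)$ members. Their starting positions can be chosen in at most $2^{nH(2/(k+1))}$ ways, where $H$ is the binary entropy function. For each member, specify the location of a non-full substring of length $k-2q+4$, a symbol missing from it, and the $2q-3$ symbols outside it. This gives at most $(2q-2)\,q\,q^{2q-3}\le q^{2q}$ choices per member. Each remaining position of $J(x)$ then has at most $q-1$ possible values. Therefore
\[
  M_q(n;k,\ell)\le q^{2k}\cdot2^{nH(2/(k+1))}\cdot q^{4qn/(k+1)}\cdot(q-1)^n ,
\]
and so
\begin{equation}\label{eq:upper}
  C_q(k,\ell)\le\log_2(q-1)+H\Big(\frac2{k+1}\Big)+\frac{4q\log_2q}{k+1}.
\end{equation}
The last two terms are $O(\log k/k)$.
\end{proof}

For the binary alphabet the second regime can be described completely.

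\begin{theorem}\label{thm:binary}
Let $q=2$, $k\ge8$, and $d\ge3\sqrt{2k}$. Two non-constant strings of length at least $k$ are confusable if and only if they have the same first window and the same last window. Consequently,
\[
  M_2(n;k,k+d)=4^k+2\qquad\text{for all } n\ge2k+1 .
\]
\end{theorem}
\begin{proof}
The condition is necessary because duplications preserve both windows. For sufficiency, note that a binary string is tame exactly when all its runs of equal symbols have length at most $k-1$. Let $\{a,b\}=\{0,1\}$. Lemma~\ref{lem:insert} with $u=a^k$ gives
\[
  a^{k+1}\equiv a^{2k+1}\equiv a^k .
\]
With $u=ba^{k-1}$ it gives $uau\equiv u\equiv uu$. Cancelling the invertible final part $a^{k-1}ba^{k-1}$ of these two walks yields
\[
  ba^kb\equiv ba^{k-1}b .
\]

Hence a non-constant string is equivalent to one whose interior runs have length at most $k-1$ and whose first and last runs have length at most $k$. If its first window is $a^k$, its first edge must be $a^kb$; remove that edge. Do the same at the other end. The removed edges, and the ends of the tame walk that remains, depend only on the first and last windows of the original string. Proposition~\ref{prop:wide} and Lemma~\ref{lem:confluent} give sufficiency.

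For $n\ge2k+1$, each of the $4^k$ pairs of end windows occurs in a non-constant string of length $n$. Duplications preserve the set of symbols present, so neither constant string is confusable with any other string of length $n$.
\end{proof}

\section{Conclusion}

For long duplications with lengths in $[k,k+d]$, $d\le k$, we have located the transition in the zero-error capacity at $d$ of order $\sqrt k$, and found the limiting capacity on both sides of it. Below the transition, a code defined by a simple constraint on repeats has almost full rate. Above it, one symbol is lost, and it is asymptotically optimal to reserve that symbol as a separator. For the DNA alphabet the limiting capacity drops from $2$ to $\log_23$ bits per nucleotide.

Our results do not cover the range $\sqrt k/40<d<3\sqrt{qk}$, and we have not tried to optimize these constants. In particular, we do not know whether the limiting capacity jumps at a single value of $d/\sqrt k$. For $d>k$ the bound \eqref{eq:upper} and Theorem~\ref{thm:binary} remain valid, but the proof of Lemma~\ref{lem:gaps} does not, and we have not determined the limiting capacity there for $q\ge3$.

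\end{document}
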